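# Stochastic Subgradient Descent for Nuclear Norm Regularization Flattens the Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what becomes of the surplus singular values in the stochastic subgradient method of Avron et al. (2012). The regularizer is meant to drive them to zero. We prove that they gather instead at a single positive level, $\eta\lambda n/(2k)$, which does not depend on the loss. For Gaussian probes this holds for every Lipschitz loss, from every starting point, with or without rank truncation, and with a bound on the number of exceptions that is independent of the dimension. A typical iterate is thus close to a low-rank matrix plus a scaled partial isometry. As an application, we show that thresholding the output once reduces the worst-case iteration count from $\Theta(n^2/k)$ to $\Theta(n^{3/2}/k)$ for $k\le\sqrt n$. We also show that surplus singular values can block the rank-truncated method forever.

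## 1. Introduction

Let $f$ be a convex, possibly nonsmooth, loss on $m\times n$ matrices with $m\ge n$, and let $X_{\rm opt}$ solve

$$\min_X\ F(X)=f(X)+\lambda\|X\|_*. \tag{1}$$

The SSGD method of Avron et al. (2012) multiplies a subgradient of $F$ by $YY^\top$, where $Y$ is a random $n\times k$ probing matrix, and takes a step of size $\eta$. Its authors observe that the rank of the iterates tends to grow, and they propose truncating it at some $r\ge\operatorname{rank}(X_{\rm opt})$. With or without truncation, an iterate may have many more nonzero singular values than the solution. This paper determines their values.

Later work mostly seeks to avoid these singular values. Zhang et al. (2015) note that the truncated method has no guarantee and switch to proximal steps. Garber (2020) proves that projected SGD on the spectrahedron keeps a low rank, given an eigengap, minibatches and a warm start. For the subgradient method itself, Davis et al. (2021) show that the iterates shadow a gradient method on an active manifold, and they treat the component off the manifold as an error term.

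The closest dynamics appear in studies of the Muon optimizer. Unprobed polar steps on isotropic problems move each singular value separately, by a rule of the form $\sigma\mapsto|\sigma-h|$ (Gonon et al., 2026; Shulgin et al., 2026). With $h$ fixed, each value ends in its own two-cycle. Beneventano et al. (2026) follow the singular values along a projected polar flow. Our level can also be read as an edge of stability (Cohen et al., 2021), in the mean-square sense that Song et al. (2026) observe empirically for zeroth-order methods. We know of no earlier result that identifies the surplus spectrum of SSGD.

Our results are the following.

- **A flat spectrum.** Let $c=\eta\lambda n/(2k)$, and let $G$ bound the subgradients of $f$. With Gaussian probes, on average over a long run, only $O((G^2/\lambda^2+k)/\delta^2)$ nonzero singular values lie outside $(1\pm\delta)c$. Versions hold for the other two probes of Avron et al. (Theorem 2.3).
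- **Its cost.** For all three probes, the long-run excess objective is $\lambda c$ times the rank, up to an explicit error. Soft-thresholding the output removes this term (Theorem 3.1). The resulting iteration counts are tight (Theorem 4.1).
- **A failure of truncation.** With the default probes, the truncated method can fail forever on a rank-one problem, even when $r=n-O(k^2)$ (Proposition 4.2).

Our subject is the subgradient iteration itself. Proximal methods change that iteration and have a better dependence on $n$.

### 1.1. Preliminaries

For a compact SVD $X=U\Sigma V^\top$ we write $O=UV^\top$ and $\rho=\operatorname{rank}(X)$. We denote by $\mathrm{TSVD}(X,r)$ the truncation to rank $r$, and we put $\mathrm{SVT}(X,\tau)=U(\Sigma-\tau I)_+V^\top$ and $[A,B]=AB-BA$. The map $\Pi_{\mathcal K}$ projects onto $\mathcal K=\{\|X\|_F\le\Delta\}$, where $\Delta=\infty$ is allowed. The letter $C$ denotes absolute constants, and $\operatorname{avg}$ stands for $\frac1T\sum_{t<T}\mathbb E$.

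Starting from $X^{(0)}\in\mathcal K$ of rank at most $r\le n$, SSGD iterates

$$W^{(t)}=X^{(t)}-\eta\,(g^{(t)}+\lambda O^{(t)})YY^\top,\qquad X^{(t+1)}=\Pi_{\mathcal K}\big(\mathrm{TSVD}(W^{(t)},r)\big). \tag{2}$$

Here $g^{(t)}\in\partial f(X^{(t)})$ satisfies $\|g^{(t)}\|_F\le G$, and $Y$ is drawn afresh at each step. The case $r=n$ is Basic-SSGD. We assume throughout that $k\le n/32$.

Let $\varphi$ be the Huber function, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. Put $H(A)=\sum_i\varphi(\sigma_i(A))$. We use two standard facts.

1. The vector $|\sigma(A)-\sigma(B)|$ is weakly majorized by $\sigma(A-B)$ (Mirsky, 1960). Hence
$$\textstyle\sum_i\varphi(\sigma_i(A)-\sigma_i(B))\le H(A-B). \tag{3}$$
2. The function $H$ is the Moreau envelope of the nuclear norm, whose proximal map is SVT (Cai et al., 2010). So $\nabla H$ applies $\varphi'$ to the singular values, and
$$H(A+\delta)\le H(A)+\langle\nabla H(A),\delta\rangle+\tfrac12\|\delta\|_F^2. \tag{4}$$

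## 2. The Spectrum of the Iterates

**Definition 1** (Deviation from the Plateau)**.** *Let $c=\eta\lambda n/(2k)$ and*
$$\mathcal D(X)=\sum_{i\le\operatorname{rank}(X)}\min\big\{(\sigma_i(X)/c-1)^2,\ 1\big\}.$$

For $\delta\le1$, at most $\mathcal D(X)/\delta^2$ nonzero singular values lie outside $(1\pm\delta)c$. So $X$ is within $\delta c$, in spectral norm, of $cO$ plus a matrix of at most that rank.

**Definition 2** (Probes)**.** *Let $Y=k^{-1/2}[z_1,\dots,z_k]$ with i.i.d. columns. For* Gaussian *probes $z_i$ is standard normal. For* sign *probes it is uniform on $\{\pm1\}^n$. For* column *probes it is uniform on $\{\sqrt n e_1,\dots,\sqrt n e_n\}$. Put $p=k/n$ and $B=pYY^\top$. Put $\nu=(k+1)/n$ for Gaussian probes and $\nu=(k-1)/n$ otherwise.*

Note that $\nu\le1/16$. In the proofs of Sections 2 and 3 we measure $X$ in units of $c$, subgradients in units of $\lambda$, and $F$ in units of $\lambda c$. The step then reads

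$$W=X-2(g+O)B,\qquad \|g\|_F\le\kappa:=G/\lambda,\qquad \|X\|_F\le L:=\Delta/c .$$

The idea is easiest to see when $g=0$ and $B$ is an orthogonal projector $P$. Then $R=I-2P$ is a reflection, and
$$W-OR=X-O.$$
So a step cannot increase the distance to the partial isometries of rank $\rho$. Moreover, if $P$ does not commute with $O^\top(X-O)$, a small rotation of $OR$ is strictly closer to $W$. Random probes make this gain systematic.

### 2.1. Probes as Projectors

Let $P$ be the rank-$k$ orthogonal projector onto the range of $Y$. If that range is too small, we pad it uniformly at random, using unused coordinates in the case of column probes.

**Lemma 2.1.** *We have $\mathbb EB=\mathbb EP=pI$, $\mathbb EB^2=p(1+\nu)I$ and $\mathbb E(B-P)^2=p\nu I$. For every symmetric $K$,*
$$\mathbb E\|[K,P]\|_F^2\ \ge\ \begin{cases}\frac p2\big(\|K\|_F^2-(\operatorname{tr}K)^2/n\big)&\text{for Gaussian and sign probes,}\\[2pt] p\sum_{i\ne j}K_{ij}^2&\text{for column probes.}\end{cases}$$

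*Proof.* The law of $P$ is invariant under conjugation by signed permutations, so $\mathbb EP=pI$. We have $B=\frac1n\sum_iz_iz_i^\top$, and $\mathbb E\|z\|^2zz^\top$ equals $(n+2)I$ for Gaussian probes and $nI$ otherwise. This gives the moments of $B$. Since $BP=PB=B$, we get $\mathbb E(B-P)^2=\mathbb EB^2-pI$.

For Gaussian and sign probes, subtract a multiple of $I$ to make $K$ traceless. Then $\mathbb E(z^\top Kz)^2\le2\|K\|_F^2$, and so
$$\mathbb E\|[K,zz^\top]\|_F^2=2\,\mathbb E\big[\|z\|^2\|Kz\|^2-(z^\top Kz)^2\big]\ge2(n-2)\|K\|_F^2 .$$
These commutators are independent and centered, and $n\ge32$. Hence $\mathbb E\|[K,B]\|_F^2\ge\frac{15}8p\|K\|_F^2$. Also $\mathbb E\|[K,B-P]\|_F^2\le4p\nu\|K\|_F^2\le\frac p4\|K\|_F^2$. The triangle inequality in $L^2$ gives the claim.

For column probes, $[K,P]_{ij}=K_{ij}(P_{jj}-P_{ii})$. For $i\neq j$ the last factor is $\pm1$ with probability $\frac{2k(n-k)}{n(n-1)}\ge p$. ☐

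### 2.2. The Effect of One Step

Define
$$N=\frac{G^2}{\lambda^2}+\nu r+\frac{c^2r^2}{\Delta^2}.$$
We allow a level $a=1+\theta$ slightly different from $1$, because the full-rank case will need it.

**Lemma 2.2.** *Suppose $N\le r$ and $|\theta|\le1/8$. In normalized units, let*
$$\Phi_\theta(X)=\sum_{i\le r}\varphi(\sigma_i(X)-a),\qquad K=V\varphi'(\Sigma-aI)V^\top .$$
*Given the current $X$ and $g$, the next iterate $X'$ satisfies*
$$\mathbb E\Phi_\theta(X')-\Phi_\theta(X)\le-\tfrac1{12}\mathbb E\|[K,P]\|_F^2+2p\theta\operatorname{tr}K+8pn\theta^2+Cp\big(\sqrt N\|K\|_F+N\big).$$
*Moreover, $X'=\mathrm{TSVD}(W,r)/(1+\zeta)$, where $\zeta\ge0$ and $r\,\mathbb E\zeta^2\le17pN$.*

*Proof.* We first bound $\zeta$, which vanishes when $\Delta=\infty$. The assumption $N\le r$ gives $\kappa^2\le r\le L^2$. So $J=W-X$ satisfies
$$\mathbb E\|J\|_F^2=4p(1+\nu)\|g+O\|_F^2\le17pr.$$
We have $\zeta\le(\|W\|_F/L-1)_+$ and $J=JP$. Therefore
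$$\zeta\le\frac{\|J\|_F}L\qquad\text{and}\qquad\zeta\le\frac{2\|XP\|_F\|J\|_F+\|J\|_F^2}{2L^2}.$$
Using $\mathbb E\|XP\|_F^2\le pL^2$ and Cauchy–Schwarz, we obtain
$$r\,\mathbb E\zeta^2\le17pN,\qquad\sqrt r\,\mathbb E\zeta\le13pr/L\le13p\sqrt N. \tag{5}$$

Next we choose a partial isometry to compare with. Put $R=I-2P$, $A=[K,P]$, $s=1/(5a)$ and $Q=Re^{sA}$. Since $A$ is skew-symmetric, $Q$ is orthogonal. So $aOQ$ has $\rho$ singular values equal to $a$, and the rest vanish.

Apply (3) to $W/(1+\zeta)$ and $aOQ$. For $\rho<i\le r$, use $\varphi(\sigma-a)\le\varphi(\sigma)+\varphi(a)$, which holds for $\sigma\ge0$. Multiplying the argument of $H$ by $1+\zeta$ cannot decrease it, and $\Phi_\theta(X)=H(X-aO)+(r-\rho)\varphi(a)$. Hence
$$\Phi_\theta(X')-\Phi_\theta(X)\le H\big(W-(1+\zeta)aOQ\big)-H(X-aO). \tag{6}$$
The two arguments of $H$ differ by $\delta_1+\delta_2+\delta_3+\delta_4$, where
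$$\delta_1=2\theta OP,\quad\delta_2=-aOR(e^{sA}-I),\quad\delta_3=-2O(B-P)-2gB,\quad\delta_4=-\zeta aOQ .$$
Since $\nabla H(X-aO)=OK$, inequality (4) bounds (6) by
$$\sum_{j=1}^4\big(\langle OK,\delta_j\rangle+2\|\delta_j\|_F^2\big).$$
We treat the four terms in turn, using $O^\top OK=K$.

The first has expectation $2p\theta\operatorname{tr}K+8p\rho\theta^2$.

For the second, the skew-symmetric part of $RK$ is $A$, so $\langle RK,A\rangle=\|A\|_F^2$. The spectral norm of $RK$ is at most $1$. Since $A$ is normal with imaginary spectrum,
$$\|e^{sA}-I-sA\|_*\le\tfrac{s^2}2\|A\|_F^2,\qquad\|e^{sA}-I\|_F\le s\|A\|_F.$$
It follows that
$$-a\langle RK,e^{sA}-I\rangle+2\|\delta_2\|_F^2\le\Big(-\frac15+\frac1{50a}+\frac2{25}\Big)\|A\|_F^2\le-\frac1{12}\|A\|_F^2 .$$

For the third, Lemma 2.1 gives $\mathbb E\delta_3=-2pg$ and $\mathbb E\|\delta_3\|_F^2\le8p\nu r+8p(1+\nu)\kappa^2\le9pN$. For the fourth, $\|\delta_4\|_F\le a\sqrt r\,\zeta$, and (5) applies. So each of the last two terms has expectation at most $Cp(\sqrt N\|K\|_F+N)$. ☐

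### 2.3. Concentration on the Plateau

**Theorem 2.3.** *Run (2) with Gaussian probes and any $r\le n$, or with sign probes and $r\le n/2$. For all $\eta>0$ and $T\ge1$,*
$$\operatorname{avg}\mathcal D(X^{(t)})\le C\left[\frac{G^2}{\lambda^2}+\nu r+\frac{c^2r^2}{\Delta^2}+\frac n{kT}\Big(r+\frac{\|X^{(0)}\|_*}c\Big)\right].$$
*For column probes and any $r$, the bound holds after adding $C\operatorname{avg}q(X^{(t)})$, where $q(X)$ counts the columns $j$ with leverage $\|V^\top e_j\|^2>1/2$.*

*Proof.* Since $\mathcal D\le r$, we may assume $N\le r$. We construct a potential $\Psi$ with $0\le\Psi(X)\le\|X\|_*+r$, and a choice of $\theta$ for each $X$, such that $\mathcal D(X)\le3\|K\|_F^2$ and
$$\mathbb E\Psi(X')-\Psi(X)\le-\tfrac p{48}\|K\|_F^2+Cp\big(\sqrt N\|K\|_F+N+q\big). \tag{7}$$
The term $q$ is present only for column probes. By AM–GM, the right side is at most $-\frac p{288}\mathcal D(X)+Cp(N+q)$. Summing over $t$ then proves the theorem.

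*Gaussian or sign probes, $r\le n/2$.* Take $\theta=0$ and $\Psi=\Phi_0$, so that $\mathcal D(X)=\|K\|_F^2$. Since $K$ has rank at most $n/2$, we have $(\operatorname{tr}K)^2/n\le\frac12\|K\|_F^2$. Lemmas 2.1 and 2.2 give (7).

*Column probes.* Make the same choice. If column $j$ has leverage at most $1/2$, then $K_{jj}^2=\langle Ke_j,VV^\top e_j\rangle^2\le\frac12\|Ke_j\|^2$. For the other columns, $K_{jj}^2\le1$. Thus $\sum_{i\ne j}K_{ij}^2\ge\frac12\|K\|_F^2-q$, and (7) follows.

*Gaussian probes, $r>n/2$.* Now $K$ may be close to a multiple of $I$, which the commutator does not detect. We recover the missing gain by letting the level move. Put
$$\widetilde\Phi_\theta(X)=\sum_{i\le\rho}\varphi(\sigma_i(X)-1-\theta)+(r-\rho),\qquad\Psi(X)=\max_{\theta\in\mathbb R}\big\{\widetilde\Phi_\theta(X)-4n\theta^2\big\}.$$
The maximand is $7n$-strongly concave. Fix $\theta$ to be its maximizer at the current $X$. The optimality condition is $\operatorname{tr}K=-8n\theta$. So $|\theta|\le1/8$, which gives the stated bounds on $\Psi$. Also
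$$\mathcal D(X)\le2\|K\|_F^2+2n\theta^2\le3\|K\|_F^2.$$

Almost surely the rank does not decrease, because $\det(U^\top WV)$ is a polynomial in $Y$ that is nonzero at $Y=0$. Since $\widetilde\Phi_\theta=\Phi_\theta+(r-\rho)(1-\varphi(a))$ and $\varphi(a)\le1$, Lemma 2.2 also holds for $\widetilde\Phi_\theta$. By Lemma 2.1, the first three terms of its bound sum to at most
$$-\frac p{24}\Big(\|K\|_F^2-\frac{(\operatorname{tr}K)^2}n\Big)-\frac p8\cdot\frac{(\operatorname{tr}K)^2}n\le-\frac p{24}\|K\|_F^2 .$$

It remains to bound the effect of maximizing over $\theta$ again at $X'$. Let $\chi(X)=\sum_{i\le\operatorname{rank}X}\varphi'(\sigma_i(X)-a)$. At the old $\theta$, the new maximand has derivative $\chi(X)-\chi(X')$. So maximizing adds at most $(\chi(X)-\chi(X'))^2/(14n)$.

The matrix $W-X$ has rank at most $k$. Hence, for every $u\ge0$, the numbers of singular values above $u$ in $X$ and in $\mathrm{TSVD}(W,r)$ differ by at most $k$. The function $\sigma\mapsto\varphi'(\sigma-a)\mathbf 1_{\sigma>0}$ has total variation at most $3$, so the step and the truncation change $\chi$ by at most $3k$.

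Division by $1+\zeta$ affects only those terms whose new singular value is below $a+1$, and changes each by at most $3\zeta$. The expected addition is therefore at most
$$\frac{\mathbb E(3k+3r\zeta)^2}{14n}\le2\big(pk+r\,\mathbb E\zeta^2\big)\le CpN,$$
where we used $k\le2\nu r$. This proves (7). ☐

**The prescribed step size.** Theorem 2.3 of Avron et al., with $\beta=1$, uses $\eta\le\Delta\sqrt k/(\lambda\sqrt{nrT})$. Then $c^2r^2/\Delta^2\le rn/(4kT)$. So their Basic-SSGD, run from zero with Gaussian probes, satisfies
$$\operatorname{avg}\mathcal D(X^{(t)})\le C\Big(\frac{G^2}{\lambda^2}+k+\frac{n^2}{kT}\Big).$$

**Role of $f$.** The proof uses only that $g^{(t)}$ is bounded and is chosen before the probe. It therefore covers nonconvex and adversarial losses. The bound is informative when the rank is much larger than $G^2/\lambda^2$. With Gaussian probes, a start of rank $r$ keeps rank $r$ forever.

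**Exact convergence.** Take $f=0$, $\Delta=\infty$, $r\le n/2$ and sign probes with $k=1$. Then $N=0$, so $\sum_t\mathbb E\mathcal D(X^{(t)})<\infty$. Almost surely, all nonzero singular values converge to $c$.

**Why this level.** For a unit vector $w$ orthogonal to the columns of $V$, the curvature of $\lambda\|X\|_*$ along $u_iw^\top$ is $\lambda/\sigma_i$. Probed gradient descent on an isotropic quadratic is mean-square stable up to curvature about $2k/(\eta n)$. The two quantities agree at $\sigma_i=c$.

## 3. Application: Removing the Plateau

A plateau of $\rho$ singular values should cost $\lambda c\rho$ in the objective. We prove this for all three probes, with no condition on leverage, and show that the cost can be recovered afterwards. In this section $r=n$ and $\Delta=\infty$. We assume that every subgradient of $f$ has Frobenius norm at most $G$ and nuclear norm at most $\Gamma$. One can always take $\Gamma=G\sqrt n$.

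**Theorem 3.1.** *Suppose $\sigma_1(X^{(0)})\le4c$. Put $\widehat X=\mathrm{SVT}(X,4c)$, $\bar\rho=\operatorname{avg}\operatorname{rank}(X^{(t)})$, and*
$$M=\frac\Gamma\lambda+\frac{G^2}{\lambda^2}+k+\frac{n^2}{kT},\qquad \epsilon_0=\frac{\|X^{(0)}-X_{\rm opt}\|_F^2}{2\eta T}.$$
*For each of the three probes,*
$$\lambda c(\bar\rho-8M)\le\operatorname{avg}F(X^{(t)})-F(X_{\rm opt})\le \epsilon_0+\lambda c(\bar\rho+4M), \tag{8}$$
$$\operatorname{avg}F(\widehat X^{(t)})-F(X_{\rm opt})\le \epsilon_0+12\lambda cM. \tag{9}$$

*Proof.* Use normalized units and put $\gamma=\Gamma/\lambda$. Note that $\nu\|g+O\|_F^2\le4k+\kappa^2$. By Lemma 2.1 and convexity,
$$\mathbb E\|W-X_{\rm opt}\|_F^2\le\|X-X_{\rm opt}\|_F^2-4p\big(F(X)-F(X_{\rm opt})\big)+4p(1+\nu)\|g+O\|_F^2 .$$
Here $(1+\nu)\|g+O\|_F^2\le\rho+2\gamma+2\kappa^2+4k\le\rho+4M$. Summing gives the upper bound in (8).

Now let $\Phi(X)=\sum_{i\le n}\varphi(\sigma_i(X)/2-1)$ and $S=X-\widehat X=U\min\{\Sigma,4I\}V^\top$. As in (6),
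$$\Phi(W)-\Phi(X)\le H(W/2-OR)-H(X/2-O).$$
The two arguments differ by $\delta=(O-g)P-(O+g)(B-P)$. Since $P(B-P)=B-P$ is centered,
$$\mathbb E\delta=p(O-g),\qquad\mathbb E\|\delta\|_F^2=p\|O-g\|_F^2+p\nu\|O+g\|_F^2 .$$
Also $\nabla H(X/2-O)=S/2-O$. So (4) gives
$$\mathbb E\Phi(W)-\Phi(X)\le\frac p2\Big(\|S\|_*-\rho-\langle S,g\rangle+\|g\|_F^2+\nu\|O+g\|_F^2\Big).$$
We have $\Phi\ge0$, $\Phi(X^{(0)})\le n/2$ and $|\langle S,g\rangle|\le4\gamma$. Summing yields $\operatorname{avg}\|S\|_*\ge\bar\rho-4M$.

Finally, $\|X\|_*=\|\widehat X\|_*+\|S\|_*$, and convexity gives $f(X)\ge f(\widehat X)-4\gamma$. Therefore
$$\operatorname{avg}\big[F(X^{(t)})-F(\widehat X^{(t)})\big]\ge\bar\rho-8M .$$
This implies the lower bound in (8). Subtracting it from the upper bound gives (9). ☐

**Output.** Return $\widehat X^{(t)}$ for a uniformly random $t<T$. This is immediate, since SSGD already stores the SVD. Fix $G$, $\lambda$, $\|X_{\rm opt}\|_F$ and the accuracy, and let $X^{(0)}=0$ and $k\le\sqrt n$. Optimizing $\eta$ in (8) gives $O(n^2/k)$ iterations, as does the bound of Avron et al. at $r=n$. Optimizing it in (9) gives $O(n^{3/2}/k)$, because $M=O(\sqrt n)$ once $T\ge n^{3/2}/k$.

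## 4. Hard Instances

In the next two results we use column probes, the default of Avron et al., and take $\Delta=\infty$. The matrix $B$ is then diagonal, and $B_{jj}$ counts the draws of column $j$. We first show that both iteration counts above are tight, even for the best iterate, step size and threshold.

**Theorem 4.1.** *There is a constant $b_0>0$ such that, for all large $n$, some convex $f$ with $\lambda=1$, $G\le3$ and $\|X_{\rm opt}\|_F=1$ has the following property. Run Basic-SSGD from zero with any $\eta>0$. Each of these statements holds with probability at least $1/2$:*

1. *Every $X^{(t)}$ with $t\le b_0n^2/k$ has error greater than $1/2$.*
2. *Every $\mathrm{SVT}(X^{(t)},\tau)$ with $t\le b_0n^{3/2}/k$ and $\tau\ge0$ has error greater than $1/2$.*

*Proof.* Write $x_j=X_{jj}$ and let
$$f(X)=2\max\{|x_1-1|,\ \|x_{2:n}\|_2\}+n^{-1/2}\sum_{j\ge2}x_j .$$
At the kink of either norm, the oracle uses the zero subgradient of that norm. Since $\|X\|_*\ge\sum_j|x_j|$,
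$$F(X)\ge1+|x_1-1|+\tfrac12\sum_{j\ge2}|x_j|.$$
So $e_1e_1^\top$ is optimal, with value $1$. An error of at most $1/2$ requires $x_1\ge1/2$ and $\sum_{j\ge2}|x_j|\le1$.

The iterates are diagonal. With $h=2c$, they follow $x_j\leftarrow x_j-hB_{jj}(g_{jj}+\operatorname{sign}x_j)$. Call $j\ge2$ *large* if $|x_j|\ge h/4$. Consider a window of $\ell=\lfloor n/(16k)\rfloor\ge2$ steps, which contains between $n/32$ and $n/16$ draws. Index $j$ is large at the end of the window in each of these cases:

- It starts large and is never drawn.
- It starts nonzero but not large, and is drawn exactly once. That draw moves it by at least $h/2$.
- It starts at zero and is drawn exactly twice, in different steps. The first draw moves it to $-h/\sqrt n$.

Given the state at the start of the window, the relevant pattern for each $j$ has probability at least an absolute constant. Changing one draw affects at most two patterns. By the bounded differences inequality (McDiarmid, 1989), there is a constant $b>0$ such that at least $bn$ indices end large, with probability $1-e^{-\Omega(n)}$.

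Fix $T\le n^2$. For large $n$, a union bound and Markov's inequality show that the following hold together with probability at least $1/2$:

- At least $bn$ indices are large at every time in $[\ell,T]$.
- Column $1$ is not drawn in the first $\ell$ steps.
- Column $1$ is drawn at most $4Tk/n$ times in the first $T$ steps.

On this event, suppose that $x_1\ge1/2$ at some time $t\le T$. Then $t\ge\ell$. Each draw moves $x_1$ by at most $3h$, so $T\ge n/(24hk)$.

When $x_1$ first left zero we must have had $\|x_{2:n}\|_2\le1$, since otherwise $g_{11}=0$. Thus $h\le4/\sqrt{bn}$, and $T\ge\sqrt b\,n^{3/2}/(96k)$. Thresholding only moves $x_1$ toward zero, so the second statement follows.

If $X^{(t)}$ itself has error at most $1/2$, then also $bnh/4\le1$. Hence $T\ge bn^2/(96k)$, which gives the first statement. ☐

Avron et al. note that a rank cap $r\ge\operatorname{rank}(X_{\rm opt})$ leaves the solution unchanged, and their experiments suggest that it also preserves convergence. However, surplus singular values that stay away from zero can occupy all $r$ places.

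**Proposition 4.2.** *Let $w=n-r\ge1$ and*
$$f(X)=\frac{2\lambda}{\sqrt w}\sum_{j>r}\big|X_{r+1,j}-w^{-1/2}\big| .$$
*Then $G=2\lambda$, and (1) has a rank-one solution. Start (2) at $\xi\sum_{j\le r}e_je_j^\top$, where $\operatorname{dist}(\xi,2c\mathbb Z)>4ck/\sqrt w$. Then every iterate has error at least $\lambda$, whichever columns are drawn.*

*Proof.* Put $y=w^{-1/2}\sum_{j>r}X_{r+1,j}$. Then $F(X)\ge2\lambda|y-1|+\lambda|y|\ge\lambda$. Equality holds for the matrix whose only nonzero entries are $X_{r+1,j}=w^{-1/2}$ for $j>r$.

Suppose $X$ is supported on the first $r$ diagonal positions, with entries in $\xi+2c\mathbb Z$. Then $W$ has a leading block of the same form. Its only other entries lie in row $r+1$ and in columns $j>r$, and they form a vector of norm at most $4ck/\sqrt w$. This is less than every singular value of the leading block, so truncation deletes that row. By induction, $f(X^{(t)})=2\lambda$ for all $t$. ☐

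In particular, a start on the plateau, $\xi=c$, fails for every $r<n-16k^2$. We have not determined whether the truncated method converges under Gaussian probes.

**Sharpness of Theorem 2.3.** Take $\xi=c/2$ and $w>64k^2$ in Proposition 4.2. Then $\mathcal D\ge r/4$ at all times, so the leverage term cannot be dropped for column probes.

The term $G^2/\lambda^2$ is also necessary. Let $Z$ be a partial isometry of rank $d=\lfloor G^2/(4\lambda^2)\rfloor\le n$, and let $f(X)=G\|X-Z\|_F$. Then $F(X)-F(Z)\ge\frac G2\|X-Z\|_F$. Let $T\to\infty$ and then $\eta\to0$. By (8), $\operatorname{avg}\|X^{(t)}-Z\|_F\to0$, while $c\to0$. Hence $\operatorname{avg}\mathcal D\ge d-o(1)$.
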